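# At Most Finitely Many Nontrivial Perfect Doubly Constant Weight Codes Have Odd Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

A code is perfect if the spheres of some radius $e$ around its codewords tile the space. Delsarte's conjecture that the Johnson graph has no nontrivial perfect codes was proved in 2026 by Etzion, Zhang and Zhong. The question remains open for doubly constant weight codes, that is, codes in the product of two Johnson graphs $J(n_1,w_1)$ and $J(n_2,w_2)$. For these codes Silberstein proved an analogue of Roos' bound, which bounds the length by a linear function of the weights.

In this work we replace that bound by an absolute one. Assume that $e$ is odd, or that some prime divisor of $e+1$ does not divide both $n_1+1$ and $n_2+1$. We prove that there are at most finitely many nontrivial perfect codes satisfying this assumption, all radii taken together, and none with $e\ge398$. If $e\ge3$ and $w_i\le n_i/2$, such a code satisfies $(e+1)^2<w_1+w_2<400e$.

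For the remaining parameters with $e\ge3$ we prove that $w_1+w_2$ is either below $400e$ or triply exponential in $e$. Finally, our congruences exclude all of Silberstein's candidate parameters for $1$-perfect codes.

## 1. Introduction

The existence of perfect codes is one of the oldest questions of coding theory. It is settled for the Hamming metric over finite fields and, recently, for the Johnson metric.

Doubly constant weight codes are the next case. They arise when the codewords of a constant weight code are sorted by their distance from a fixed word, and for this reason they enter upper bounds on constant weight codes [1]. Silberstein [14, Chapter 3] asked whether they can be perfect.

### 1.1 Definitions

Let $N_1,N_2$ be disjoint sets of sizes $n_1,n_2$, and let $0<w_i<n_i$. A *word* is a subset of $N_1\cup N_2$ with $w_i$ points in $N_i$. The *distance* between two words is half the size of their symmetric difference. A *doubly constant weight code* is a set of words. It is *$e$-perfect* if every word is within distance $e$ of exactly one codeword.

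We write
$$v_i=n_i-w_i,\qquad a_i=v_i-w_i,\qquad n=n_1+n_2,\qquad w=w_1+w_2 .$$
Complementing one part and interchanging the parts preserve distances. Hence we assume throughout that
$$1\le w_2\le w_1,\qquad w_1\le v_1,\qquad w_2\le v_2 .$$

The *trivial* perfect codes are the whole space, a single word, and a pair of complementary words when $a_1=a_2=0$ and $w=2e+1$.

Put
$$F_{x,y}(z)=\sum_{m\ge0}\binom xm\binom ym z^m .$$
The size $\Phi$ of a sphere of radius $e$ is the sum of the coefficients of $z^0,\dots,z^e$ in $F_{w_1,v_1}F_{w_2,v_2}$. Logarithms are natural, and $e$ always denotes the radius.

### 1.2 Survey of known results

The Johnson graph $J(n,w)$ is the degenerate case in which the second part is absent. Delsarte [3] conjectured that it has no nontrivial perfect codes. Roos [11] proved that an $e$-perfect code requires $n\le(w-1)(2e+1)/e$. Silberstein [14, Theorem 40] (see also [15]) improved this to $n-2w<w/11$ for $e=1$.

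Etzion [4] found Steiner systems inside perfect codes, and Etzion and Schwartz [5] derived divisibility conditions from the strength of the code. Gordon [7] showed for $e=1$ that the sphere size is squarefree and that each of its prime factors has a power in a short interval. He also introduced the sum of the reciprocals of the exponents of these powers. These bounds are now superseded.

**Theorem 1** (Etzion, Zhang and Zhong [6]; see also Zhang and Zhong [18]). There are no nontrivial perfect codes in $J(n,w)$.

For two parts, the general restriction on the length known to us is the following.

**Theorem 2** [14, Theorem 60]. If an $e$-perfect doubly constant weight code with $e\ge1$ has at least two codewords, then $n_1\le((2e+1)(w_1-1)+w_2)/e$, and likewise with the parts interchanged. Equivalently,
$$e\,a_i\le w-2e-1\qquad(i=1,2).$$

In addition, it was shown in [14, Proposition 59] that the parameters
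$$e=1,\qquad w_1=w_2=2k,\qquad n_1=4k+1,\qquad n_2=4k+2 \tag{1}$$
satisfy the sphere packing condition. Existence was left open for $k\ge4$.

### 1.3 Results and organization of this work

We call the parameters *exceptional* if $e$ is even and every prime divisor of $e+1$ divides both $n_1+1$ and $n_2+1$.

**Theorem 3.** Suppose that a nontrivial $e$-perfect doubly constant weight code exists, and that its parameters are not exceptional (for example, $e$ is odd).

1. If $e\ge3$, then $(e+1)^2<w<400e$. In particular, $e\le397$.
2. If $e\le2$, then $w$ is less than an effectively computable absolute constant.

Since $n<4w$ by Theorem 2, there are at most finitely many such codes.

**Theorem 4.** If a nontrivial $e$-perfect doubly constant weight code with $e\ge3$ exists, with exceptional parameters or not, then $w<400e$ or $w>\exp\exp\exp(e/2)$.

This is not a full classification. We do not search the finite range left by Theorem 3, and we do not prove finiteness for exceptional parameters.

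The outline of the proof is that of [6, 7, 18]. One places powers of the prime factors of $\Phi$ in a short interval, finds one small prime factor, and bounds the other exponents by a linear form in two logarithms.

Two inputs of those papers are not available for two parts. The first is the embedded Steiner systems, which supply the small prime. The second is the factorization of $\Phi$ over the $e$ zeros of the Lloyd polynomial, which limits the number of large primes. Here the Lloyd polynomial has two variables, and its zeros lie on a curve. Theorem 9 and Lemma 11 are our replacements for these inputs.

In Section 2 we study the codewords nearest to a given codeword. In Section 3 we locate the zeros of the Lloyd polynomial. Section 4 deals with the prime factors of $\Phi$, and in Section 5 we prove Theorems 3 and 4. A numerical inequality is verified in Appendix A.

## 2. The neighbourhood of a codeword

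From now on $C$ is a nontrivial $e$-perfect code. Its minimum distance is $2e+1$, and the diameter of the space is $w$, so $w\ge2e+1$. If $w=2e+1$, then Theorem 2 gives $a_1=a_2=0$, and $C$ is a complementary pair. Therefore $w\ge2e+2$ and $w_1\ge e+1$.

Fix a codeword $c$, and put $A_i=c\cap N_i$ and $B_i=N_i\setminus A_i$. We represent each word by its symmetric difference with $c$. This does not change distances. The sets obtained are those having the same number $k_i$ of points in $A_i$ and in $B_i$, for $i=1,2$. We call such a set *balanced of type* $(k_1,k_2)$. The sets that represent codewords at distance $2e+1$ from $c$ are called *blocks*.

**Lemma 5.** Two blocks have at most $2e+1$ common points. Every balanced set of size $2e+2$ lies in exactly one block.

*Proof.* Blocks have size $4e+2$, and the symmetric difference of two blocks has size at least $4e+2$. This gives the first claim.

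A word at distance $e+1$ from $c$ is covered by exactly one codeword, whose distance from $c$ must be $2e+1$. A set of size $4e+2$ and a set of size $2e+2$ differ in at most $2e$ points if and only if the first contains the second. $\square$

### 2.1 A lower bound on the weight

The next argument is modelled on Tits' bound for Steiner systems [17].

**Theorem 6.** $w\ge e^2+2e+2$.

*Proof.* We first show that if a block $\beta$ has type $(k_1,k_2)$ and $k_i<w_i$, then
$$w\ge2e+2+em,\qquad\text{where } m=\min(k_i,e+1). \tag{2}$$

Choose a balanced set $T\subset\beta$ of size $2e$ such that $\beta\setminus T$ has exactly $m$ points in $B_i$, and choose $s\in A_i\setminus\beta$. For each of these $m$ points $t$, let $\beta_t$ be the block containing $T\cup\{s,t\}$. By Lemma 5, $\beta_t\cap\beta=T\cup\{t\}$, and $\beta_t\cap\beta_{t'}=T\cup\{s\}$ for $t\ne t'$. Thus $A_1\cup A_2$ contains $2e+1$ points of $\beta$, the point $s$, and $e$ further points for each $t$. This proves (2).

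Now let $\beta$ be a block containing a balanced set of type $(e+1,0)$. If $k_1<w_1$, we apply (2) with $i=1$. Otherwise $k_1=w_1$, and $k_2<w_2$ because $w\ge2e+2$.

- If $w_1=e+1$, then $k_2=e$, and we apply (2) with $i=2$.
- If $w_1\ge e+2$, take $T\subset\beta$ of type $(e,0)$, $s\in A_2\setminus\beta$ and $t\in B_2$. Let $\beta'$ be the block containing $T\cup\{s,t\}$, and let $(k_1',k_2')$ be its type. Since $A_1\subset\beta$, the two blocks share at least $k_1'+e$ points. Hence $e\le k_1'\le e+1<w_1$, and we apply (2) to $\beta'$.

In every case $m\ge e$. $\square$

### 2.2 Divisibility conditions

**Lemma 7.** Let $\ell$ be a prime divisor of $e+1$. Modulo $\ell$, the numbers $w_1+1,\ v_1+1$ are congruent to $-w_2,\ -v_2$ in some order. In particular, $\ell\mid n_1+n_2+2$. If $e$ is odd, then $n_1,n_2$ are even and $w$ is odd.

*Proof.* Let $T$ be a balanced set of type $(i,k)$ with $i+k=e$. For each block $\beta\supset T$, the set $\beta\setminus T$ has type $(r_\beta,e+1-r_\beta)$ for some $r_\beta$. By Lemma 5, every pair in $(A_1\setminus T)\times(B_1\setminus T)$ lies in exactly one of these blocks, and the same holds in the second part. Hence
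$$(w_1-i)(v_1-i)=\sum_\beta r_\beta^2\equiv\sum_\beta(e+1-r_\beta)^2=(w_2-k)(v_2-k)\pmod{e+1}.$$
Taking $(i,k)=(e,0)$ and $(e-1,1)$ gives
$$(w_1+1)(v_1+1)\equiv w_2v_2,\qquad (w_1+2)(v_1+2)\equiv(w_2-1)(v_2-1).$$
Subtracting, we obtain $n_1+2\equiv-n_2$. So the two pairs have the same sum and the same product modulo $\ell$, which proves the first claim.

Let $e$ be odd. Fix $e$ points of $B_1$, one point of $B_2$, and $e-1$ points of $A_1$. There are $(w_1-e+1)w_2$ ways to complete them to a balanced set of type $(e,1)$. A block of type $(k_1,k_2)$ through the fixed points contains $(k_1-e+1)k_2$ of these completions. This number is even, since its two factors have the odd sum $e+2$. Hence $w_1w_2$ is even.

Interchanging $A_i$ and $B_i$ in either part, we see that $w_1v_2$, $v_1w_2$ and $v_1v_2$ are even too. So $n_1$ and $n_2$ are not both odd. Their sum is even, so both are even. The first claim with $\ell=2$ now gives $w_1+1\equiv w_2\pmod 2$. $\square$

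**Corollary 8.** There is no $1$-perfect code with the parameters (1), for any $k\ge1$.

**Theorem 9.** If the parameters are not exceptional, then some prime divisor $\ell$ of $e+1$ divides $\Phi$.

*Proof.* By Lemma 7 there is a prime $\ell\mid e+1$ with $\ell\nmid n_2+1$; for odd $e$ we take $\ell=2$. Let $b,b'\in\{0,\dots,\ell-1\}$ be the residues of $w_2,v_2$. Then $b+b'\ne\ell-1$, and the residues of $w_1,v_1$ are $\ell-1-b$ and $\ell-1-b'$ in some order.

By Lucas' theorem,
$$F_{w_1,v_1}(z)F_{w_2,v_2}(z)\equiv f(z)\,G(z^\ell)\pmod\ell,\qquad f=F_{b,b'}\,F_{\ell-1-b,\,\ell-1-b'},$$
where $G$ has integer coefficients. The degree of $f$ is $\min(b,b')+\ell-1-\max(b,b')\le\ell-1$. Since $\ell\mid e+1$, it follows that $\Phi$ is congruent to a multiple of
$$f(1)=\binom{b+b'}{b}\binom{2\ell-2-b-b'}{\ell-1-b}.$$
The first factor is divisible by $\ell$ if $b+b'\ge\ell$, and the second is divisible by $\ell$ if $b+b'\le\ell-2$. $\square$

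## 3. Zeros of the Lloyd polynomial

We recall some standard facts about a Johnson graph $J(n',w')$ with $w'\le v'=n'-w'$ (see [3]). Its space of real functions is an orthogonal sum $U_0\oplus\dots\oplus U_{w'}$, where $U_0$ consists of the constants. The indicator of the sets containing a given $t$-set lies in $U_0\oplus\dots\oplus U_t$. The distance-$m$ matrix acts on $U_j$ as a scalar $E_m=E_m(j)$, where
$$\sum_mE_mz^m=(1-z)^jF_{w'-j,\,v'-j}(z),\qquad E_1=w'v'-j(n'+1-j),$$
$$(m+1)^2E_{m+1}=\bigl(E_1-m(n'-2m)\bigr)E_m-(w'-m+1)(v'-m+1)E_{m-1}. \tag{3}$$

For two parts the eigenspaces are $U_{j_1}\otimes U_{j_2}$; see [9] for the general theory of such products. Put $x_i=w_i-j_i$. The matrix that sums a function over spheres of radius $e$ acts on this eigenspace as the coefficient of $z^e$ in
$$Q_{x_1,x_2}(z)=(1-z)^{w-1-x_1-x_2}F_{x_1,x_1+a_1}(z)\,F_{x_2,x_2+a_2}(z).$$
We call a pair of integers $(x_1,x_2)$ with $0\le x_i\le w_i$ a *zero* if this coefficient vanishes. The pair $(w_1,w_2)$ gives $\Phi$, so it is not a zero.

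The sphere matrix maps both the indicator $\chi$ of $C$ and the constant $1/\Phi$ to the constant $1$. Therefore
$$\chi-1/\Phi\ \text{ lies in the sum of the eigenspaces that belong to zeros.} \tag{4}$$
In particular, zeros exist.

**Lemma 10.** Every zero satisfies, for $i=1,2$,
$$x_i(x_i+a_i+1)<(2e-1)(2w+a_i)\qquad\text{and}\qquad x_i+1\le2\sqrt{ew}.$$

*Proof.* The argument is the same for both parts, so let $i=1$ and write $x=x_1$, $a=a_1$. Suppose that the first inequality fails.

The coefficients of $Q_{x,0}$ are the numbers $E_m(w'-x)$ of the graph $J(2w'+a,w')$, where $w'=w-1$. Put $\nu=w'+a/2$. Then
$$E_1=x(x+a+1)-w'\ge(4e-3)\nu .$$
We claim that $mE_m\ge\nu E_{m-1}>0$ for $1\le m\le e$. This holds for $m=1$. If it holds for some $m<e$, then (3) gives
$$(m+1)^2E_{m+1}\ge(E_1-2m\nu)E_m-\nu^2E_{m-1}\ge(E_1-3m\nu)E_m\ge(m+1)\nu E_m .$$

Thus the coefficients of $z^0,\dots,z^e$ in $Q_{x,0}$ are positive. Now $Q_{x,x_2}$ is the product of $Q_{x,0}$ and $(1-z)^{-x_2}F_{x_2,x_2+a_2}$, a series with nonnegative coefficients and constant term $1$. So $(x,x_2)$ is not a zero, and the first inequality is proved.

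If $x\ge2e-1$, that inequality gives $x(x+1)<(4e-2)w$. Since $x+1\le w$, we get $(x+1)^2<4ew$. If $x<2e-1$, the second inequality is clear. $\square$

A *chain* is a set of pairs that is totally ordered by the coordinatewise order.

**Lemma 11.** A chain contains at most $e$ zeros.

*Proof.* In terms of Jacobi polynomials,
$$F_{x,x+a}(z)=(1-z)^xP_x^{(0,a)}\Bigl(\frac{1+z}{1-z}\Bigr)=\prod_\xi\Bigl(1+\frac{1+\xi}{1-\xi}\,z\Bigr),$$
where $\xi$ runs over the $x$ roots of $P_x^{(0,a)}$. These roots lie in $(-1,1)$ and interlace with those of $P_{x+1}^{(0,a)}$ [16, Theorems 3.3.1 and 3.3.2].

Hence, if $x_1+x_2<w$, then
$$Q_{x_1,x_2}=\prod_{k=1}^d(1+t_kz),\qquad d=w-1,$$
where each $t_k$ is either positive or equal to $-1$. When $x_i$ increases by one, an entry $-1$ becomes positive, and by interlacing the $x_i$ entries that came from part $i$ increase. So, with a suitable ordering of its entries, the vector $t$ increases coordinatewise along a chain and is different at different pairs.

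Let $\tau_m(t)$ be the $m$-th elementary symmetric function. Zeros are the pairs with $\tau_e(t)=0$. Let $\eta_1(t)\le\dots\le\eta_e(t)$ be the roots of the $(d-e)$-th derivative of $\prod_k(y-t_k)$. Then $\tau_e(t)=0$ if and only if some $\eta_r(t)=0$.

Each $\eta_r$ is nondecreasing in each $t_k$. Indeed, a critical point $\eta$ of a polynomial with distinct real roots $t_k$ satisfies $\sum_k(\eta-t_k)^{-1}=0$, so
$$\frac{\partial\eta}{\partial t_k}=\frac{(\eta-t_k)^{-2}}{\sum_j(\eta-t_j)^{-2}}>0 .$$
The general case follows by continuity and iteration.

Suppose that a chain contains $e+1$ zeros. Then the same $\eta_r$ vanishes at two of them, with vectors $t\le t'$, $t\ne t'$. By monotonicity it vanishes at all vectors between them. So, for some $k$, the function $\tau_e$ stays zero when $t_k$ alone is increased. If $\hat t$ denotes $t$ without $t_k$, this means that $\tau_e(\hat t)=\tau_{e-1}(\hat t)=0$.

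Thus $0$ is a multiple root of the $(d-1-e)$-th derivative of $\prod_{j\ne k}(y-t_j)$. By Rolle's theorem, a multiple root of the derivative of a real-rooted polynomial is a multiple root of the polynomial itself. Hence some $t_j$ is $0$, a contradiction. $\square$

## 4. The prime factors of $\Phi$

In this section we assume that $w\ge400e$. Let $h-1$ be the largest first coordinate of a zero, and put $H=2\sqrt{ew}$ and $M=v_1+h$. Lemma 10 and $w\le2w_1$ give
$$h\le H\le w_1/5,\qquad H\le2\sqrt{2ev_1}. \tag{5}$$
By Theorem 2 we have $v_i\le3w_1$, and $v_i\le5w_1/3$ if $e\ge3$. For a prime $p$, let $s_p$ be the least integer with $p^{s_p}>w_1$.

The first lemma adapts the localization arguments of [6, 7].

**Lemma 12.** For each prime $p\mid\Phi$ there is $c_p\in\{1,2,3\}$ such that
$$v_1<c_p\,p^{s_p}\le M .$$
Moreover $p^3\nmid\Phi$, and $p^2\nmid\Phi$ unless $p\mid c_p$. If $a_1\le2w_1/3$, in particular if $e\ge3$, then every $c_p$ is $1$ and $\Phi$ is squarefree.

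*Proof.* Let $h\le x\le w_1$. Consider the words that contain a given $(w_1-x)$-subset of $N_1$ and have a given second part. Their indicator involves only eigenspaces with $x_1\ge x$, so by (4) it is orthogonal to $\chi-1/\Phi$. Hence exactly a fraction $1/\Phi$ of these words are codewords, and
$$\Phi\ \Big|\ \binom{v_1+x}{x}\qquad(h\le x\le w_1). \tag{6}$$

By Kummer's theorem, the exponent of $p$ in this binomial coefficient is the number of $t\ge1$ for which
$$(v_1\bmod p^t)+(x\bmod p^t)\ge p^t .$$
Write $s=s_p$. An index $t\ge s$ contributes if and only if $(v_1,v_1+x]$ contains a multiple of $p^t$.

First let $x$ be the largest multiple of $p^{s-1}$ not exceeding $w_1$. Then $x>w_1/2\ge h$, and no $t<s$ contributes. So $(v_1,v_1+w_1]$ contains a multiple $c_pp^s=v_1+r$ of $p^s$, which is unique. The exponent of $p$ in $\Phi$ is at most one more than its exponent in $c_p$.

Next let $x=r-1$. Then $v_1+x\equiv-1\pmod{p^s}$ and $x<p^s$, so no $t$ contributes. By (6), $r-1<h$.

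Finally, $c_p<M/w_1\le3.2$, and $M/w_1<2$ if $a_1\le2w_1/3$. $\square$

**Lemma 13.** If $e\le2$, assume further that $w\ge40000e$. Then at most $e$ prime factors of $\Phi$ exceed $w_1$.

*Proof.* Let $\Lambda_i$ be $w_iv_iI$ minus the adjacency matrix of the $i$-th Johnson graph, acting on the $i$-th part. It is an integer matrix with eigenvalues
$$\lambda_i=j_i(v_i+x_i+1).$$

Let $p\mid\Phi$. We claim that $p$ divides both $\lambda_1$ and $\lambda_2$ at some zero. If not, choose for each zero an index $i$ with $p\nmid\lambda_i$, and apply the product of the corresponding matrices $\lambda_iI-\Lambda_i$ to $\chi$. By (4), the result is the constant $(\prod\lambda_i)/\Phi$. This must be an integer, a contradiction.

Now choose such a zero for each prime factor $p>w_1$. We have $0<j_1<p$ by (5), so $p\mid v_1+x_1+1$. Similarly, $j_2=0$ or $p\mid v_2+x_2+1$. Since $v_1+x_1+1\le3.2w_1<w_1^2$, different primes have different $x_1$.

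*Case 1: $j_2=0$ for one of these primes.* If $e=1$, the equation of the zero is $\Phi=\lambda_1+\lambda_2=j_1(v_1+x_1+1)$. So every prime factor exceeding $w_1$ divides $v_1+x_1+1$, and there is only one.

If $e\ge2$, then $w_2=x_2<H\le w_1/5$, and Theorem 2 gives $n_2\le2w_2+w/2<w_1$. Hence $j_2=0$ for all these primes. Their zeros form a chain, and Lemma 11 applies.

*Case 2: $j_2\ne0$ for all these primes.* Then $v_i+x_i+1=b_ip$ with $b_1,b_2\in\{1,2,3\}$. If $e\ge3$, then $v_i+x_i+1<2w_1$, so $b_1=b_2=1$.

If $e\le2$, then $H\le w_1/50$, and
$$\Bigl|\frac{b_2}{b_1}-\frac{v_2}{v_1}\Bigr|\le\frac{4H}{w_1}<\frac1{12}.$$
Distinct fractions with terms in $\{1,2,3\}$ differ by at least $1/6$, so $b_2/b_1$ does not depend on $p$.

In both cases the zeros lie on one line of positive slope. They form a chain, and Lemma 11 applies again. $\square$

As in [6, 18], we use the following case of Laurent's theorem [8, Corollary 2]. Let $p,\ell$ be distinct primes, let $s,s'$ be positive integers, and put $\mu(q)=\max(1,\log q)$ and $b=s'/\mu(p)+s/\mu(\ell)$. Then
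$$\log|s'\log\ell-s\log p|\ge-25.2\,\max(\log b+0.38,\,10)^2\,\mu(p)\mu(\ell). \tag{7}$$

**Lemma 14.** Assume that $a_1\le2w_1/3$. Let $\ell$ and $p$ be distinct prime factors of $\Phi$, with $p$ odd. Then $s=s_p$ satisfies
$$s<50.4\,\mu(\ell)\max(\log s+1.3,\,10)^2+\log(10e).$$

*Proof.* We may assume that $s\ge29$. Both $p^s$ and $\ell^{s_\ell}$ lie in $(v_1,M]$, and $M\le1.2v_1$. By (5),
$$|s_\ell\log\ell-s\log p|<h/v_1\le\min\bigl(1/5,\sqrt{10e/p^s}\bigr).$$
In particular, $s_\ell/\log p\le(s+1)/\log2$. So $b\le2.5s$ in (7), and $\log b+0.38<\log s+1.3$. Comparing the two bounds and dividing by $\frac12\log p$ gives the claim. $\square$

## 5. Improvement of the Roos-type bound

Let $\ell$ be a prime divisor of $e+1$, and assume that $w\ge400e$ and $a_1\le2w_1/3$. Let $\mathcal P$ be the set of odd prime factors $p\ne\ell$ of $\Phi$ with $s_p\ge2$. Put
$$\sigma=\sum_{p\in\mathcal P}\frac1{s_p},\qquad K=\max_{p\in\mathcal P}s_p,$$
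with $K=1$ if $\mathcal P$ is empty. If $m$ prime factors of $\Phi$ exceed $w_1$, then Lemma 12 gives
$$v_1^{\,m+\sigma}\le\Phi\le2\ell\,M^{m+\sigma}. \tag{8}$$
We also note that, by the mean value theorem,
$$\text{two odd $g$-th powers greater than $v_1$ differ by more than }2g\,v_1^{1-1/g}. \tag{9}$$

### 5.1 Codes of radius at least 3

Let $S(x)$ be the sum of the reciprocals of the primes up to $x$. Put
$$K_e=\exp\exp(e/2+0.65),\qquad R=\log(2e+2)+2\log e!+0.756e .$$
Let $X=1/2$ for $3\le e\le7$, and $X=0.46\sqrt e$ for $e\ge8$. The following inequality is proved in Appendix A.

**Proposition 15.** If $e\ge3$, $L\ge\log\max(200e,e^2/2)$ and $K\le\min(K_e,L/\log3)$, then $(e-X-S(K))L>R$.

**Theorem 16.** If $e\ge3$ and $w\ge400e$, then $K>K_e$.

*Proof.* We have $e\le w_1/200$, $M\le v_1+w_1/5$ and $w_1\le v_1\le5w_1/3$. Hence
$$\frac{(w_1-e)(v_1-e)}{M^2}\ge0.99\cdot\frac{5/3}{(28/15)^2}>0.47,$$
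and so
$$\Phi\ge\binom{w_1}e\binom{v_1}e\ge\frac{(0.47M^2)^e}{e!^2}.$$
By Lemma 13, $m\le e$. With $L=\log M$, (8) now gives
$$(e-\sigma)L\le R. \tag{10}$$

Assign to each $p\in\mathcal P$ a prime divisor $g$ of $s_p$, so that $g\le K$ and $1/s_p\le1/g$. By (5) and (9), a given $g$ is assigned to at most $1+\lfloor\sqrt{2e}\,v_1^{1/g-1/2}/g\rfloor$ primes. Therefore
$$\sigma\le S(K)+\sum_{g\text{ prime}}\frac1g\Bigl\lfloor\frac{\sqrt{2e}\,v_1^{1/g-1/2}}g\Bigr\rfloor .$$

Since $v_1\ge600$, we have $v_1^{1/g-1/2}<0.345$ for $g\ge3$. If $e\le7$, only $g=2$ contributes, and the last sum is $1/2$. In general, the reciprocal squares of the odd primes add up to less than $0.203$, so the last sum is at most
$$\sqrt{2e}\,(1/4+0.345\cdot0.203)<0.46\sqrt e .$$
Thus $\sigma\le S(K)+X$.

We also have $3^K\le M$, and $M>w/2\ge\max(200e,e^2/2)$ by Theorem 6. If $K\le K_e$, then Proposition 15 contradicts (10). $\square$

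*Proof of Theorem 4.* If $w\ge400e$, then $2w>M\ge3^K>3^{K_e}$. Hence $w>\exp K_e>\exp\exp\exp(e/2)$. $\square$

*Proof of Theorem 3, part 1.* The lower bound is Theorem 6. Suppose that $w\ge400e$, and take for $\ell$ the prime of Theorem 9. By Theorem 16, the inequality of Lemma 14 holds for some $s>K_e$. Its right side divided by $s$ is decreasing in $s$, so it also holds for $s=K_e$.

If $e=3$, then $\ell=2$ and $5300<K_3<5400$, whereas the right side is $5040+\log30$.

If $e\ge4$, put $Y=\log K_e$. Then $Y\ge14$ and $Y\ge\log(10e)\ge\mu(\ell)$. So the right side is at most $50.4\,Y(Y+1.3)^2+Y<\exp Y$.

Both cases are contradictions, so $w<400e$. Finally, $e^2+2e+2<400e$ implies $e\le397$. $\square$

### 5.2 Codes of radius 1 and 2

We use the following theorem of Schinzel and Tijdeman [13], which builds on Baker [2]. If a polynomial $f$ with rational coefficients has at least three simple roots, then $f(x)=y^s$ has only finitely many integer solutions with $y\ge2$ and $s\ge2$, and they can be bounded effectively.

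*Proof of Theorem 3, part 2.* By Theorem 9, the prime $\ell=e+1$ divides $\Phi$. We assume that $w$ is large and derive a contradiction. All constants below are absolute and effectively computable.

*Case 1: $a_1>2w_1/3$.* By Lemma 10, every zero has $x_1a_1<3(4w_1+a_1)<21a_1$. So $h\le21$.

Suppose that a prime factor $p\ne\ell$ of $\Phi$ has $s_p\ge2$. By Lemma 12, the number $k=c_pp^{s_p}-c_\ell\ell^{s_\ell}$ satisfies $|k|<21$. It is nonzero, since $p^{s_p}\nmid c_\ell$. Write $\ell^{s_\ell}=\ell^ix^3$ with $i\in\{0,1,2\}$. Then
$$(c_\ell\ell^ix^3+k)/c_p=p^{s_p}.$$
The left side is one of finitely many cubics in $x$, each with three simple roots. Hence $x$ is bounded, and so is $w_1$.

Thus, for large $w$, every prime factor of $\Phi$ other than $\ell$ exceeds $w_1$. Lemmas 12 and 13 give $\Phi\le\ell^2(4w_1)^e$. This contradicts $\Phi\ge\binom{w_1}e^2$.

*Case 2: $a_1\le2w_1/3$.* By Lemma 14, $K$ is at most a constant integer $K_0$. By (5) we have $h\le4\sqrt{v_1}$, so (9) shows that the exponents $s_p$, $p\in\mathcal P$, are pairwise coprime. In particular, $\sigma$ is bounded. By Lemma 13, $m\le e$.

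Since $0.6v_1\le w_1$ and $n\le8v_1$, the ratio $\Phi/v_1^{2e}$ lies between two positive constants. So (8) gives
$$|m+\sigma-2e|=O(1/\log v_1).$$
The left side is an integer multiple of $1/K_0!$, and therefore it vanishes for large $w$. Thus $\sigma=2e-m$ is a positive integer.

However, a nonempty sum of reciprocals of pairwise coprime integers greater than $1$ is never an integer: multiplying it by all the denominators but one leaves exactly one nonintegral term. (The same observation is used in [18, Lemma 6.4].) This contradiction completes the proof. $\square$

Note that the assumption on the parameters enters only through Theorem 9. The argument of Section 2.2 cannot remove it. That argument also applies to the complementary pair with $e=2$, $w_1=v_1=4$ and $w_2=v_2=1$, for which $\Phi=70$ is not divisible by $3$.

## Appendix A. Proof of Proposition 15

Write $S=S(K)$. By Rosser and Schoenfeld [12, Theorem 5],
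$$S(x)<\log\log x+0.2615+\frac1{2\log^2x}\qquad(x\ge286). \tag{11}$$
The bound $\log e!\le1+(e+\frac12)\log e-e$ gives, for $e\ge3$,
$$R\le(2e+1)\log e-1.244e+\log(e+1)+2.7\le2.5\,e\log e. \tag{12}$$

*Case 1: $L\ge100\log e$.* Since $K_e>5300$, (11) gives $S\le S(K_e)<e/2+0.92$. Hence
$$e-X-S>e/2-0.92-X\ge e/40 .$$
The claim follows from (12).

*Case 2: $L<100\log e$ and $e\le7$.* Here $L>6.39$, and $K\le L/\log3$ gives the following bounds.

| range of $L$ | $K$ at most | $S$ less than |
|---|---|---|
| $6.39<L<12$ | $10$ | $1.18$ |
| $12\le L<100$ | $91$ | $1.81$ |
| $100\le L<195$ | $177$ | $2.02$ |

In each row $(5/2-S)L>8$. So $(e-X-S)L>6.39(e-3)+8$. For $e=3,\dots,7$ this exceeds $R$, which is less than $7.94,\ 11.69,\ 15.85,\ 20.34,\ 25.12$ respectively.

*Case 3: $L<100\log e$ and $e\ge8$.* By (11),
$$S<\log\log\max(286,\,92\log e)+0.278\le2+0.04\sqrt e .$$
So $X+S\le2+\sqrt e/2$. Also $L\ge2\log e+u$, where $u=\max(\log(200/e),-\log2)$. By (12),
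$$\frac{(e-X-S)L-R}{e}\ge\Bigl(1-\frac2e-\frac1{2\sqrt e}\Bigr)u+1.244-D(e),$$
where
$$D(e)=\frac{(\sqrt e+5)\log e+\log(e+1)+2.7}{e}.$$
The function $D$ is decreasing for $e\ge8$. Evaluating each factor at the appropriate end of the range, we obtain the following table.

| range of $e$ | $\bigl(1-\frac2e-\frac1{2\sqrt e}\bigr)u+1.244$ at least | $D(e)$ at most |
|---|---|---|
| $8\le e\le16$ | $2.68$ | $2.65$ |
| $16\le e\le50$ | $2.28$ | $1.91$ |
| $50\le e\le200$ | $1.24$ | $1.08$ |
| $e\ge200$ | $0.550$ | $0.548$ |

In every row the difference is positive. $\square$
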